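# That MLP can generalise far better than VC-bounds predict has a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk and Ferrá found continuous input distributions on which a threshold multilayer perceptron generalises well although its VC-bound is trivial. With $w$ first layer connections, a constant target and $\alpha w$ examples, $\alpha>1$, the worst case learning curve tends to $(1+\ln 2\alpha)/(2\alpha)$. We give a short, complete proof of this result, of its extension to general targets, and of the accompanying bound from error pattern densities. The curve is read off the centroid of a simplex, and the densities follow from the chain rule for entropy. The published estimate for non-zero training error is shown to be false and is replaced.

## 1 Introduction

VC-bounds control generalisation through the largest number of dichotomies that a network can implement on a sample [2, 17]. For a *multilayer perceptron* (MLP) with $k$ threshold units in the first hidden layer and $w$ connections into that layer, the VC-dimension can be of order $w\log k$ [13, 15]. The bounds then say nothing about samples of size proportional to $w$. Along a polynomial curve, however, the same network computes only step functions with at most $w$ jumps [8]. Building on [10, 12], Kowalczyk and Ferrá [11] concluded that such samples do suffice for distributions concentrated near the curve.

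Their argument is an outline, and we know of no later proof. It takes the learning curve from an estimate derived from Mauldon's work on random division of an interval [12, 14]. It obtains the error pattern densities from an enumeration and the asymptotics of a binomial sum. It refers to a preprint [9] for the general density bound and to [13, 15] for the VC-dimension. The passage from the curve to a continuous distribution is asserted without proof.

How much of this is needed? We keep the reduction to step functions and to the longest gaps in a sample, which belongs to [8, 11, 12], and remove the calculations.

- No distribution of gaps has to be found. The required mean is the value of a linear function at the centroid of a simplex.
- No patterns have to be enumerated. The density exponent is the mutual information of two neighbouring bits.
- The passage to a continuous distribution only has to preserve finitely many strict inequalities.

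The general density bound and the growth of the VC-dimension are also proved directly. Beyond elementary probability and entropy, the proofs use only Sauer's Lemma.

Statements are numbered as in [11], and the main result is Claim 3 together with Corollary 2. The printed statements need four repairs. Three are small: a regularity condition in Theorem 1, a threshold in Claim 1, and the exclusion of one-dimensional inputs in Corollary 2. The fourth concerns non-zero training error in Claim 2, where both printed inequalities fail. Each repair is justified where it occurs.

Several of our devices are known elsewhere. The second sample is the classical one [17]; we have not seen [9] and claim no novelty for its use in Theorem 1. The centroid appears in decision analysis as the "rank order centroid" [1]. Counting words by conditional entropy is standard for Markov types [4]. For the VC-dimension we use a grid of Elekes type [6]. The closest results there concern $k$-fold unions, in abstract classes [5] and of half-spaces in dimension at least four [3], and $\varepsilon$-nets for lines [7]. The last of these also uses lines with logarithmically many grid points.

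## 2 The formalism

A *learning system* $(X,\mu,H,t)$ consists of a probability space $(X,\mu)$, a class $H$ of binary functions on $X$ and a binary target $t$. The generalisation error of $h\in H$ is $\epsilon_h=\mu\{h\ne t\}$. Fix $0\le\lambda\le1$. Given $m$ independent training points, call $h$ *admissible* if it differs from $t$ on at most $\lambda m$ of them. The *learning curve* is¹

$$\epsilon^{wc}_\lambda(m)=\mathbf E\big[\sup\{\epsilon_h\ ;\ h\text{ admissible}\}\big].$$

We write $\mathcal H(x)=-x\ln x-(1-x)\ln(1-x)$ and use the standard estimates

$$\frac{e^{m\mathcal H(i/m)}}{m+1}\le\binom mi\le e^{m\mathcal H(i/m)}.\tag{1}$$

### 2.1 The thermodynamic limit

For a sequence of learning systems with a scaling $\tau_N\to\infty$, and for $\alpha>0$, put

$$\epsilon^{wc}_{\lambda\infty}(\alpha)=\limsup_{N\to\infty}\epsilon^{wc}_{\lambda,N}(\lfloor\alpha\tau_N\rfloor).$$

We usually omit the index $N$.

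### 2.2 The bound from error pattern densities

The *error pattern* of $h$ on an $m$-sample is the binary word marking the points where $h\neq t$. The *density* $\Delta^m_i$ is the expected fraction of the $\binom mi$ words with $i$ ones that occur as error patterns. The sample is exchangeable, so $\Delta^m_i$ is also the probability that any one given word with $i$ ones occurs.

**Theorem 1.** *Let $\varphi:(0,\infty)\times[0,1]\to[0,\infty)$ be lower semicontinuous.² Suppose that for each fixed $C$, uniformly in $0\le i\le m\le C\tau_N$,*

$$\ln\Delta^m_{i,N}\le-\tau_N\,\varphi\Big(\frac m{\tau_N},\frac im\Big)+o(\tau_N).\tag{2}$$

*For $\alpha,\beta>0$ put $\Psi(x,y)=\alpha\mathcal H(y)+\alpha\beta\mathcal H(x)-\varphi\big(\alpha+\alpha\beta,\frac{y+\beta x}{1+\beta}\big)$. Then*

$$\epsilon^{wc}_{\lambda\infty}(\alpha)\le\epsilon_{\lambda\beta}(\alpha):=\sup\{x\in[0,1]\ ;\ \Psi(x,y)\ge0\text{ for some }y\in[0,\lambda]\}.\tag{3}$$

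**Proof.** Let $m=\lfloor\alpha\tau_N\rfloor$ and draw $\ell=\lfloor\beta m\rfloor$ further test points. Let $J$ be the largest number of test errors made by an admissible hypothesis. Given the training sample, an admissible $h$ makes $\ell\epsilon_h$ test errors on average and never more than $J$. Hence $\epsilon^{wc}_\lambda(m)\le\mathbf E[J]/\ell$. For any $\epsilon>0$, a union bound over words now gives

$$\epsilon^{wc}_\lambda(m)\le\epsilon+\mathbf P(J\ge\epsilon\ell)\le\epsilon+\sum_{i\le\lambda m}\ \sum_{\epsilon\ell\le j\le\ell}\binom mi\binom\ell j\Delta^{m+\ell}_{i+j}.$$

Take $\epsilon_{\lambda\beta}(\alpha)<\epsilon\le1$; if there is no such $\epsilon$, then (3) is trivial. For each $N$ choose the largest term of the sum. Every subsequence has a further subsequence on which its $(j/\ell,i/m)$ converges to some $(x,y)$. Here $x\ge\epsilon$ and $y\le\lambda$, so $\Psi(x,y)<0$. By (1), (2) and semicontinuity, the term is at most $e^{\tau_N(\Psi(x,y)+o(1))}$. There are $O(\tau_N^2)$ terms, so the sum tends to $0$. $\square$

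## 3 Main results

### 3.1 The VC-bounds

Sauer's Lemma [16] states that a class of VC-dimension $d$ implements at most $\sum_{j\le d}\binom Mj$ dichotomies of $M$ points. This sum is at most $(eM/d)^d$ for $d\le M$, and at most $e^{M\mathcal H(d/M)}$ for $d\le M/2$.

For $t\in H$, the bound used for comparison in [11] is

$$\epsilon_0^{wc}(m)\le\int_0^1\min\big(1,\,2^{2-m\epsilon/2}\,\Phi\big)\,d\epsilon,\tag{4}$$

where $\Phi$ bounds the number of dichotomies of $2m$ points [2, 17]. Thus $\Phi=(2em/d)^d$ if $d\le2m$, and $\Phi=2^{2m}$ otherwise. In the *VC-entropy* version, $\ln\Phi$ is replaced by the expected logarithm of the number of dichotomies. All we need is that the right side of (4) equals $1$ whenever $\Phi\ge2^{m/2}$.

### 3.2 Step functions

Let $PC(d)$ be the class of right-continuous binary step functions on $[0,1)$ with at most $d$ jumps. We use the uniform distribution, to which any continuous distribution is carried by its distribution function. Take $H=PC(d)$ with scaling $\tau=d\to\infty$, and targets $t\in PC(d_t)$ with $d_t/d\to\delta<\infty$. Put

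$$p_\pm=\frac{1\pm\delta}{2\alpha},\qquad F(p)=\int_0^1\min\Big(1,\frac pu\Big)\,du\quad(p\ge0).$$

Thus $F(p)=p(1+\ln(1/p))$ for $0<p\le1$, and $F(p)=1$ for $p\ge1$. For $0\le x\le1$ and $s\geq0$ put

$$I(x,s)=\mathcal H(x)-x\mathcal H\Big(\frac sx\Big)-(1-x)\mathcal H\Big(\frac s{1-x}\Big)\quad\text{if }s<x(1-x),\tag{5}$$

and $I(x,s)=0$ otherwise.

**Claim 1.** *The function $\varphi(\alpha,x)=\alpha I\big(x,\frac{1+\delta}{2\alpha}\big)$ is continuous and satisfies (2).³*

**Claim 2.** *For all $\alpha>0$ and $0\le\lambda\le1$,*

$$\epsilon^{wc}_{\lambda\infty}(\alpha)\le F(p_++\lambda),\tag{6}$$

$$\epsilon^{wc}_{\lambda\infty}(\alpha)\ge F(q)\quad\text{for each }q\in[0,1]\text{ with }q-\min(\lambda,q^2)<p_-.\tag{7}$$

*The lower bound also holds for the $\liminf$. In particular, $F(p_-)\le\epsilon^{wc}_{0\infty}(\alpha)\le F(p_+)$ for $\delta\le1$. For $\delta=0$ and $\alpha\ge1/2$,*

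$$\epsilon^{wc}_{0\infty}(\alpha)=\frac{1+\ln2\alpha}{2\alpha}.\tag{8}$$

Both proofs use the fact that $|h-t|$ has at most $D=d+d_t$ jumps.

**Proof of Claim 1.** Consider two bits, each equal to $1$ with probability $x$, which differ with probability $2s$. Their mutual information is the expression in (5). It lies between $0$ and $\mathcal H(x)$, is convex in $s$, and vanishes at $s=x(1-x)$, where the bits are independent. So $I$ is continuous, is non-increasing in $s$, and never exceeds this mutual information.

List the sample in increasing order. Every error pattern with $i=xm$ ones then lies in the set $W$ of words with $i$ ones and at most $D+1$ changes when read cyclically. We may assume that $W$ is non-empty. Let $V$ be uniform on $W$. Since $W$ is invariant under rotation, each pair $(V_j,V_{j+1})$ is a pair of bits as above, with $2s\le(D+1)/m$. The chain rule for Shannon entropy gives

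$$\ln|W|\le\operatorname{Ent}(V_1)+\sum_{j<m}\operatorname{Ent}(V_{j+1}\mid V_j)\le m\mathcal H(x)-(m-1)\,I\Big(x,\frac{D+1}{2m}\Big).$$

As $\Delta_i^m\le|W|/\binom mi$, we get from (1)

$$\ln\Delta^m_i\le-m\,I\Big(x,\frac{D+1}{2m}\Big)+\ln(2m+2).$$

This is (2), because $(D+1)/d\to1+\delta$ and $(\alpha,x,c)\mapsto\alpha I(x,c/\alpha)$ is uniformly continuous on bounded sets. $\square$

**Proof of Claim 2.** The sample cuts $[0,1)$ into $m+1$ gaps. Their vector of lengths is an affine image of the ordered sample, so it is uniform on the simplex $\{g\ge0,\ \sum g_j=1\}$. By symmetry, its decreasing rearrangement is uniform on the part where $g_1\ge\dots\ge g_{m+1}$. This part is itself a simplex, with vertices

$$v_j=(\underbrace{1/j,\dots,1/j}_{j},0,\dots,0),\qquad j=1,\dots,m+1.$$

Indeed, the barycentric coordinates are $j(g_j-g_{j+1})$, where $g_{m+2}=0$. The total length $S_K$ of the $K$ longest gaps (all of them if $K>m$) is linear on this simplex. Its mean is therefore the average of its values at the vertices:

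$$\mathbf E[S_K]=\frac1{m+1}\sum_{j=1}^{m+1}\min\Big(1,\frac Kj\Big)\longrightarrow F(p)\qquad\text{as }m\to\infty,\ K/m\to p.\tag{9}$$

*Upper bound.* The error set of an admissible $h$ consists of at most $D/2+1$ intervals, containing at most $\lambda m$ sample points in all. An interval containing $j$ sample points meets at most $j+1$ gaps. Hence $\epsilon_h\le S_K$ with $K=\lfloor D/2+1+\lambda m\rfloor$, and (9) gives (6).

*Lower bound.* Flipping $t$ on at most $(d-d_t)/2$ intervals gives a member of $PC(d)$. Open intervals may be used, since they can be approximated from inside by half-open ones. For $\lambda=0$, flip the $K=\lfloor qm\rfloor$ longest gaps and apply (9).

For $\lambda>0$ we first join some of these $K$ gaps. Their positions form a uniformly random $K$-subset. So the $j$-th sample point from the left lies between two chosen gaps with probability $q^2+o(1)$, and two non-neighbouring points both do so with probability $q^4+o(1)$. By Chebyshev's inequality, the number $A$ of such points satisfies $A/m\to q^2$ in probability. Adding $\min(A,\lfloor\lambda m\rfloor)$ of them to the chosen gaps leaves $K-\min(A,\lfloor\lambda m\rfloor)$ intervals. By the condition on $q$, this is at most $(d-d_t)/2$ with probability tending to $1$. Flipping these intervals costs at most $\lambda m$ training errors, so (9) gives (7). $\square$

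**Remark.** For $\alpha>1$ and $\delta\le\alpha\lambda/2$, and when the arguments of $F$ lie in $(0,1]$, the estimate printed in [11] reads

$$F(p_-+\lambda/4)\le\epsilon^{wc}_{\lambda\infty}(\alpha)\le F(p_++\lambda/2).$$

For $\lambda=0$ it is contained in Claim 2. For $\lambda>0$ each side can fail, even with a constant target.

For the upper side take $\alpha=2$ and $\lambda=1$. The complement of the target is admissible, so under any distribution the curve is $1>F(3/4)$. Small $\lambda$ does not help. If $p=1/(2\alpha)$ and $0<\lambda\le p^2$, then (6) and (7) show that the curve is exactly $F(p+\lambda)$.

For the lower side take $\lambda=0.1$. The printed bound exceeds $F(1/40)>0.117$ for all $\alpha>1$. Now apply (3) with $\beta=1$ and Claim 1. As $\alpha\to\infty$, the function $\Psi/\alpha$ tends uniformly to $\mathcal H(x)+\mathcal H(y)-2\mathcal H(\frac{x+y}2)$, which is negative unless $x=y$. So the curve is at most $0.1+o(1)$.

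### 3.3 Passage to the multilayer perceptron

Let $\theta(u)=1$ for $u\ge0$ and $\theta(u)=0$ otherwise. For $w=nk$, let $MLP^n(w)$ be the class of binary functions on $\mathbf R^n$ computed by layered networks whose first hidden layer has $k$ units $\theta(\psi(x))$, with $\psi$ affine. The later layers are unrestricted, although our constructions use only a single threshold output unit.

**Claim 3.** *For every sequence $MLP^{n_N}(w_N)$ with $w_N\to\infty$, there are absolutely continuous distributions $\mu_N$ on $\mathbf R^{n_N}$ with the following property. For all targets $t_N\in MLP^{n_N}(w_{t,N})$ with $w_{t,N}/w_N\to\delta<\infty$, Claims 1 and 2 hold with the scaling $\tau_N=w_N$. Consequently (3) holds with $\varphi$ from Claim 1.*

**Proof.** Let $f(u)=(u,u^2,\dots,u^n)$ and $L=2^{w^2}$. Take disjoint balls $B_1,\dots,B_L$ centred at $f(1),\dots,f(L)$, so small that the following hold.

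- The determinant with rows $(1,z_0),\dots,(1,z_n)$ is positive whenever $z_0,\dots,z_n$ lie in balls of strictly increasing index.
- For each set $A\subset\{\frac32,\frac52,\dots,L-\frac12\}$ with $|A|\le n$, the affine function $\psi_A$ defined by $\psi_A(f(u))=\prod_{a\in A}(u-a)$ vanishes on no ball.

These are finitely many strict conditions. They hold at the centres, the first by Vandermonde's formula, so such balls exist. We draw two consequences.

*(a) For any $w'$, any $h\in MLP^n(w')$ and any $z_j\in B_j$, the word $h(z_1)\dots h(z_L)$ has at most $w'$ changes.*

By Cramer's rule, any $n+2$ of the points, listed in order as $y_0,\dots,y_{n+1}$, satisfy $\sum_s(-1)^sc_s(1,y_s)=0$ with all $c_s>0$. Thus $\sum_s(-1)^sc_s\psi(y_s)=0$ for every affine $\psi$, and $\theta(\psi)$ cannot alternate on these points. Each first layer unit therefore changes at most $n$ times, and the output changes only when one of these units does.

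It follows that $h$ is non-constant on at most $w'+1$ balls. Otherwise we could choose $w'+2$ points with alternating values.

*(b) Every word of length $L$ with at most $w$ changes is the list of values of some $h\in MLP^n(w)$ that is constant on each ball.*

Mark the changes by half-integers and split them into $k$ consecutive groups $A$, each of size at most $n$. The unit $\theta(\psi_A)$ jumps exactly at $A$, alternately up and down, and the jumps of the word also alternate. So the word equals a constant plus $\sum_A\pm\theta(\psi_A)$, which the output unit compares with $1/2$.

Now cut $[0,1)$ into $L$ equal cells, and identify words of length $L$ with step functions constant on the cells. Let $U$ be uniform on $[0,1)$. When $U$ is in the $j$-th cell, let $Z$ be uniform in $B_j$. We take $\mu$ to be the law of $Z$; it does not depend on the target. The values of $t$ at the centres give a step function $\bar t$, which lies in $PC(w_t)$ by (a).

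Draw $m$ independent copies $(U_i,Z_i)$. Except with probability at most $m(m+w_t+1)/L$, the $Z_i$ lie in distinct balls on each of which $t$ is constant. Fix such a sample, and note that $t(Z_i)=\bar t(U_i)$ for all $i$. Say that $h\in MLP^n(w)$ and $\bar h\in PC(w)$ *match* if

$$h(Z_i)=\bar h(U_i)\ \text{ for all }i,\qquad\mathbf P\big(h(Z)\ne\bar h(U)\big)\le(w+1)/L.$$

Every $h$ has a match: read $h$ at one point of each ball, using the sample point where there is one, and apply (a). Every $\bar h$ has a match: read it in the same way at one point of each cell and apply (b), noting that $\bar h$ is non-constant on at most $w$ cells.

Matching hypotheses have the same error pattern, and their generalisation errors differ by at most $(w+w_t+2)/L$. Hence the learning curves of the two systems, and likewise their densities $\Delta_i^m$, differ by at most

$$(m+w+w_t+2)^2/L.$$

For $m\le Cw$ this tends to $0$, so Claim 2 carries over. For large $w$ it is also less than $2^{-m}\le e^{-w\varphi(m/w,\,i/m)}$, so Claim 1 carries over as well. $\square$

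**Corollary 2.** *Suppose also that $n_N\ge2$ and that the number $k_N$ of first layer units tends to infinity.⁴ Then for every $\alpha>0$, the VC-bound (4) at $m=\lfloor\alpha w_N\rfloor$ equals $1$ for all large $N$.*

**Proof.** We show that the VC-dimension is $\Omega(w\log k)$. It then eventually exceeds $2m$, so that $\Phi=2^{2m}$.

Put $K=\lfloor k/2\rfloor$, $r=\lceil2\log_2K\rceil$ and $R=\lfloor K/r\rfloor$. Consider the $2KR$ lines $y=ax+b$ with integers $1\le a\le R$ and $1\le b\le2K$. Each contains $r$ points of the grid $G=\{1,\dots,r\}\times\{1,\dots,3K\}$. Draw $K$ of these lines independently and uniformly. One draw covers a given point with probability at most $1/(2K)$.

To cover all $r$ grid points of a line that is not drawn takes $r$ different draws. This has probability at most $K^r(2K)^{-r}\le K^{-2}$. So with probability at least $1-2R/K\ge1/2$, the lines drawn are exactly the lines of the family whose grid points are all covered. Each set of lines comes from at most $K^K$ sequences of draws. The number of subsets of $G$ cut out by unions of $K$ lines is therefore at least

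$$\tfrac12(2KR)^K/K^K\ge R^K=2^{(1/6-o(1))|G|}.$$

Since $\mathcal H(1/100)<(\ln2)/12$, Sauer's Lemma shows that for large $K$ these unions shatter a set $Q$ with $|Q|\ge|G|/100=\Omega(k\log k)$.

In $\mathbf R^n$, take $\lfloor(n+1)/3\rfloor\ge n/4$ disjoint triples from an affine basis, and put a copy of $Q$ in the plane of each triple. An affine function can be prescribed independently on these planes, so unions of $K$ hyperplanes shatter all the copies together. Finally, the indicator of $\{\psi=0\}$ is $\theta(\psi)+\theta(-\psi)-1$. Each such union is therefore computed with $2K\le k$ hidden units. $\square$

VC-entropy does not close the gap. With probability tending to $1$, a sample of $2m$ points lies in distinct balls. By (b), it then has at least $\sum_{j\le w}\binom{2m-1}{j}$ dichotomies. For $\alpha\le8$, estimate (1) gives

$$\ln\Phi\ge(2\mathcal H(1/16)-o(1))\,m,$$

and $2\mathcal H(1/16)>\frac12\ln2$. So the VC-entropy bound is trivial for $\alpha\le8$, which includes the range $\alpha\le6.2$ stated in [11]. At $\alpha=8$ the true curve (8) is already below $0.24$.

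## Footnotes

¹ A supremum or maximum over the empty set is $0$. As usual, the suprema are assumed measurable.

² No regularity is stated in [11], but some is necessary: for $\tau_N=N$, condition (2) says nothing about $\varphi$ at irrational arguments, on which (3) depends. An arbitrary $\varphi$ may be replaced by its lower semicontinuous envelope, which also satisfies (2). The range of uniformity in (2) makes explicit how we read the term $o(\tau_N)$.

³ This is the function of [11], with the threshold $2\alpha x(1-x)>1+\delta$ in place of the printed $2\alpha x(1-x)>1$. For $\delta>0$, the printed threshold allows arguments of $\mathcal H$ greater than $1$.

⁴ The condition $n_N\ge2$ is not stated in [11] and cannot be dropped. For $n=1$ the VC-dimension is $w+1$, and (4) is non-trivial for large $\alpha$.

## References

[1] F.H. Barron and B.E. Barrett. Decision quality using ranked attribute weights. *Management Science*, **42**:1515–1523, 1996.

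[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**:929–965, 1989.

[3] M. Csikós, N.H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, **20**:1–8, 2019.

[4] I. Csiszár, T.M. Cover, and B.-S. Choi. Conditional limit theorems under Markov conditioning. *IEEE Trans. Information Theory*, **33**:788–801, 1987.

[5] D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, **101**:181–184, 2007.

[6] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and his Mathematics II*, Bolyai Society, 2002.

[7] I. Hoshen and W. Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457, 2026.

[8] A. Kowalczyk. Counting function theorem for multi-layer networks. In *Proc. NIPS 6*, pages 375–382, 1994.

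[9] A. Kowalczyk. An asymptotic version of EPD-bounds on generalisation in learning systems. Preprint, 1996, as cited in [11].

[10] A. Kowalczyk and H. Ferrá. Generalisation in feedforward networks. In *Proc. NIPS 7*, pages 215–222, 1995.

[11] A. Kowalczyk and H. Ferrá. MLP can provably generalise much better than VC-bounds indicate. In *Proc. NIPS 9*, pages 190–196, 1997.

[12] A. Kowalczyk, J. Szymański, P.L. Bartlett, and R.C. Williamson. Examples of learning curves from a modified VC-formalism. In *Proc. NIPS 8*, pages 344–350, 1996.

[13] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, **6**:877–884, 1994.

[14] J.G. Mauldon. Random division of an interval. *Proc. Cambridge Phil. Soc.*, **47**:331–336, 1951.

[15] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In *Proc. World Congress on Neural Networks*, 1993.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, **13**:145–147, 1972.

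[17] V. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer-Verlag, 1982.
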